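# Rank Cover Trees: A Short Proof of the Search Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of Houle and Nett's performance guarantee for the Rank Cover Tree. The setting is theirs: a metric without ties, a well-formed tree on $h=\log_\Delta n\ge3$ random levels, and expansion rate at most $\delta$ on every level. For a sufficiently large coverage parameter $\omega$, a fixed $k$-nearest neighbor query fails with probability at most $n^{-c}$. Its expected cost is $O(\omega\Delta\delta(k+h))$ when the sampling rate $\Delta$ is bounded away from 1. Both bounds follow from one observation: wherever the search has to discard a node, the nearby tree edges are too short to double the distance to the query. No rank triangle inequality, Fibonacci recursion or degree bound is needed. The proof allows every $\omega$ permitted by the original theorem, as well as some smaller values. Under the same expansion hypothesis, it also shows that the construction algorithm never fails.

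**Index Terms**—Nearest neighbor search, expansion rate, rank-based search, random sampling

## 1 Introduction

Given a set $S$ of $n$ points in a metric space $(\mathcal U,d)$ and a query $q\in\mathcal U$, a $k$-nearest neighbor search asks for the set $U$ of the $k$ points of $S$ closest to $q$. Structures such as the Cover Tree [1] prune this search by testing distances against numerical bounds. The *Rank Cover Tree* (RCT) of Houle and Nett [8], [9] only compares distances. It descends a hierarchy of $h$ random samples, each about $\Delta$ times larger than the last, and keeps a prescribed number of candidates from each. That number is proportional to a *coverage parameter* $\omega$.

The main theorem on the RCT [9, Theorem 1] concerns a well-formed tree of height $h=\log_\Delta n\ge3$ whose levels have expansion rate at most $\delta$. For $c>0$, put

$$\tau=ch+\max\{2h,e\Delta\},$$

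and let $\phi$ be the golden ratio. The theorem states that if

$$\omega\ge\delta^{\lfloor\log_\phi(\sqrt5\,h)\rfloor}\,\tau,\tag{1}$$

then the search returns $U$ with probability at least $1-n^{-c}$, using $O(\omega\Delta\delta(k+h))$ oracle calls in expectation.

The original proof follows the *rank* of a neighbor's ancestors, which can grow by factors of $\delta$ at every use of the triangle inequality. We follow their *distance* from $q$, for which the losses merely add. In the setting of [9], our contributions are:

- A proof of the whole theorem, correctness and cost, from two short deterministic lemmas. Its only probabilistic ingredients are a binomial tail bound and the mean of a waiting time.
- The weaker sufficient condition $\omega\ge\max\{\delta^{2+\lceil\log_2(h-2)\rceil},\,\delta\tau\}$ in place of (1).
- A proof of the construction theorem [9, Theorem 2] from the same lemmas, with no probability of failure once the levels satisfy the expansion hypothesis.

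Section 2 discusses earlier work. Sections 3 and 4 give the definitions and algorithms, and Section 5 contains the proof. Section 6 compares the result with the original, and Section 7 concludes.

## 2 Related Work

### 2.1 The Original Analysis

The only previous analysis of the RCT that we know of is that of its authors. In [9] it takes five lemmas:

1. a triangle inequality for ranks;
2. a Chernoff bound relating ranks on two levels;
3. a bound on the expected degree of a node;
4. a bound on the ranks of ancestors, obtained by splitting a path recursively at Fibonacci numbers;
5. a bound on the probability of losing an ancestor at a given level.

We use none of these lemmas, although our binomial estimate plays the role of the second.

The degree bound also needs replacing. Its printed proof takes a parent to have rank 1 within the level of its child, whereas well-formedness gives rank 1 only within the level of the parent. The bound is then applied to nodes whose selection depends on the same random sample. We avoid both steps by placing all the nodes visited on a level in one ball around $q$.

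### 2.2 Sample Hierarchies and the Expansion Rate

The expansion rate is due to Karger and Ruhl [10], as is its use together with inclusions between balls of different centers. Random sampling for metric search was studied by Clarkson [4]. Following Plaxton, Rajaraman and Richa [11], Hildrum et al. [6], [7] find nearest neighbors in growth-restricted metrics by descending random levels with a list of close candidates. Tschopp and Diggavi [12] give a comparison-based search of this kind, with a sampling rate tied to the disorder constant of the data. In the RCT theorem, $\Delta$ and $\delta$ are unrelated.

Counting the points of a ball through the waiting time for a sampled point is a standard device, used for example by Cayton [3] for a single sample. What we add is the argument of Lemmas 1 and 2.

## 3 Preliminaries

### 3.1 Level Sets

Let $h\ge3$ be an integer and let $n=\Delta^h$ with $\Delta>1$. A *random leveling* starts from $L_0=S$ and obtains $L_{j+1}$ by keeping each point of $L_j$ independently with probability $1/\Delta$. The tree is built on $L_0,\dots,L_{h-1}$. The query $q$ and the size $1\le k\le n$ are fixed independently of the leveling.

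### 3.2 Ranks and the Oracle

As in [9], no two points of $S$ are equidistant from any point of $\mathcal U$. An oracle call reports which of two points is closer to the query. Any prescribed number of closest points among $m$ candidates can be selected with $O(m)$ calls, in $O(m)$ time [2].

### 3.3 Expansion Rate

Write $B_j(x,r)=\{v\in L_j: d(x,v)\le r\}$. The expansion hypothesis is that, for some $\delta\ge1$,

$$|B_j(x,2r)|\le\delta\max\{1,|B_j(x,r)|\}\tag{2}$$

for all $0\le j<h$, $x\in\mathcal U$ and $r\ge0$.

This is implied by the hypothesis of [9], which omits the maximum. It is implied even if that hypothesis is imposed only on nonempty balls, since an empty ball can be enlarged until it holds exactly one point (compare [5, Section 2]).

The hypotheses of the theorem are properties of the random leveling. Fix $\delta$ and $\omega$, and call a leveling *admissible* if $L_{h-1}\ne\emptyset$ and (2) holds. Probabilities and expectations are taken over the leveling, with errors and costs counted on admissible outcomes. Section 6.2 shows that one may instead take $\delta$ to be the expansion rate of the leveling actually drawn, and condition on its height being exactly $h$. Every outcome is then admissible.

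## 4 Rank Cover Tree

An RCT has a node at level $j$ for each point of $L_j$. Each node below level $h-1$ has a parent one level up. The tree is *well-formed* if the parent of every such node $x\in L_j$ is the point of $L_{j+1}$ nearest to $x$. In particular, each node above level 0 then has a copy of itself as a child. Figs. 1 and 2 restate the algorithms of [9].

> **Search**$(q,k,\omega)$
>
> 1. Put $V_{h-1}=L_{h-1}$.
> 2. For $j=h-2,\dots,0$, let $V_j^*$ be the set of children of $V_{j+1}$, and let $k_j=\omega\max\{1,k/\Delta^j\}$. Let $V_j$ consist of the $\lfloor k_j\rfloor$ nodes of $V_j^*$ closest to $q$, or all of them if there are fewer.
> 3. Output the $k$ points of $V_0$ closest to $q$.

*Fig. 1. The query algorithm, with quota $k_j$ at level $j$.*

> **Build**$(\omega)$
>
> For $j=h-2,\dots,0$ and each $u\in L_j$:
>
> 1. If $u\in L_{j+1}$, attach $u$ to its own copy.
> 2. Otherwise, run Search$(u,1,\omega)$ down to level $j+1$, and attach $u$ to the closest node of $V_{j+1}$.

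*Fig. 2. The construction algorithm.*

A search makes $O(W)$ oracle calls and takes $O(W)$ time, where $W=\sum_{j=0}^{h-2}|V_j^*|$.

We call the nodes of $V_i^*\setminus V_i$ *discarded*. Every $x\in L_j\setminus V_j$ has a discarded ancestor, possibly $x$ itself: take its highest ancestor that the search did not keep. If $y$ is discarded at level $i$, then $i\le h-2$, and $\lfloor k_i\rfloor$ closer nodes were kept. Hence

$$|B_i(q,d(q,y))|>k_i\ge\omega.\tag{3}$$

## 5 Analysis

Throughout, $t=2+\lceil\log_2(h-2)\rceil$ is the least integer with $2^t\ge4(h-2)$. The assumptions and conventions of Section 3 are in force.

**Theorem 1.** *Let $c>0$ and $\omega\ge\max\{\delta^t,\delta\tau\}$. On a well-formed tree whose levels satisfy (2), Search$(q,k,\omega)$ fails to return $U$ with probability at most $n^{-c}$, and*

$$\mathsf E[W]\le2\omega\Delta\delta\Big(h+\frac{\Delta}{\Delta-1}\,k\Big).$$

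*The expected number of oracle calls is thus $O(\omega\Delta\delta(k+h))$ for every constant $\Delta>1$, and uniformly over $\Delta\ge2$.*

**Theorem 2.** *Let $\omega\ge\max\{\delta^t,\Delta\}$. Then Build$(\omega)$ produces a well-formed tree on every admissible leveling, in expected time $O(\delta\Delta\omega nh)$.*

**Corollary 1** (Theorems 1 and 2 of [9]). *Both conclusions hold for every $\omega$ satisfying (1).*

The factor $\Delta/(\Delta-1)$ comes from summing the quotas, and is absorbed by the $O$-notation in [9] as well.

The two lemmas below concern a search in a well-formed tree on an admissible leveling, with $\omega\ge\delta^t$. Neither involves probability.

**Lemma 1 (Short Edges).** *Let $y$ be discarded at level $i$, and let $R\ge d(q,y)$. If $z$ is a node below level $i$ with $d(q,z)\le R$, then the distance $\ell$ from $z$ to its parent is less than $R/(2(h-2))$.*

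**Proof.** The parent is the point nearest to $z$ in a superset of $L_i$, so $|B_i(z,\ell)|\le1$. Applying (2) $t$ times gives $|B_i(z,2^t\ell)|\le\delta^t\le\omega$. But $B_i(z,2R)$ contains $B_i(q,R)$, which has more than $\omega$ points by (3). Hence $2^t\ell<2R$. □

**Lemma 2 (Factor Two).** *Let $x\in L_j\setminus V_j$, and let $y$ be its discarded ancestor. Then:*

*(a) $d(q,y)\le2d(q,x)$;*

*(b) if $\Delta^j\ge k$, then $d(q,w)\le2d(q,x)$ for every descendant $w$ of a node $v\in V_j$.*

**Proof.** Let $i$ be the level of $y$. For (a), walk up the tree from $x$ to $y$. For (b), continue by jumping from $y$ to $v$ and walking down to $w$.

The jump moves closer to $q$. Indeed, in case (b) the quotas at levels $j,\dots,i$ all equal $\omega$, and $V_i$ consists of $\lfloor\omega\rfloor$ nodes closer to $q$ than $y$ is. Since each kept node has its own copy among the candidates one level down, the same is true in turn of $V_{i-1},\dots,V_j$.

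Let $R$ be the greatest distance from $q$ attained on the walk. The walk uses at most $(i-j)+j\le h-2$ tree edges, each shorter than $R/(2(h-2))$ by Lemma 1. Therefore $R\le d(q,x)+R/2$, that is, $R\le2d(q,x)$. □

Part (a) yields correctness, and part (b) yields the cost.

**Proof of Theorem 1.** *Correctness.* If the search fails, some $x\in U$ is missing from $V_0$. Let $i$ be the level of its discarded ancestor. By (3), Lemma 2(a) and (2),

$$k_i<|B_i(q,2d(q,x))|\le\delta\max\{1,|U\cap L_i|\}.$$

Since $\omega\ge\delta\tau$ and $\tau>1$, this forces

$$|U\cap L_i|\ge s_i:=\big\lceil\tau\max\{1,k/\Delta^i\}\big\rceil.\tag{4}$$

Each point of $U$ lies in $L_i$ independently with probability $\Delta^{-i}$. For a given $i$, event (4) therefore has probability at most

$$\binom{k}{s_i}\Delta^{-is_i}\le\Big(\frac{ek}{s_i\Delta^i}\Big)^{s_i}\le\Big(\frac e\tau\Big)^{ch+2h}\le\Delta^{-ch}\,4^{-h}.$$

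Here we used $s_i\ge\tau\ge ch+2h$ and $e/\tau\le\min\{1/\Delta,1/2\}$. Summing over $0\le i\le h-2$ gives

$$\mathsf{Pr}[\text{failure}]\le(h-1)\,4^{-h}\,n^{-c}\le n^{-c}.\tag{5}$$

*Cost.* This part uses only $\omega\ge\max\{\delta^t,\Delta\}$. Fix a level $l\le h-2$, and let $j$ be the least integer greater than $l$ with $\Delta^j\ge k$. Either $j=l+1$ or $\Delta^{j-1}<k$, so $\omega\Delta^{j-l}\le\Delta k_l$. We claim that

$$\mathsf E|V_l^*|\le2\delta\omega\Delta^{j-l}\le2\delta\Delta k_l.\tag{6}$$

If $j\ge h-1$, the claim follows from $\mathsf E|L_l|=\Delta^{h-l}\le\omega\Delta^{j-l}$.

Otherwise, list $L_l$ by increasing distance from $q$, stopping when $\lfloor\omega\rfloor+1$ points of $L_j$ have appeared or $L_l$ is exhausted. Let $N$ be the length of the list. Given $L_l$, its points lie in $L_j$ independently with probability $\Delta^{l-j}$, so

$$\mathsf E[N]\le(\lfloor\omega\rfloor+1)\Delta^{j-l}\le2\omega\Delta^{j-l}.$$

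It remains to see that $|V_l^*|\le\delta N$. This is clear if $L_l$ was exhausted. If it was not, the list contains a point $x\in L_j\setminus V_j$, because $|V_j|\le k_j=\omega$. All nodes of $V_l^*$ descend from $V_j$, so Lemma 2(b) and (2) give

$$|V_l^*|\le|B_l(q,2d(q,x))|\le\delta N.$$

This proves (6). Summing over $l$, with $k_l\le\omega(1+k/\Delta^l)$, gives the bound on $\mathsf E[W]$. □

**Proof of Theorem 2.** Let $T$ be the well-formed tree on the leveling. Assume inductively that the tree being built agrees with $T$ on levels $j+1$ and above. The search made for $u\in L_j\setminus L_{j+1}$ is then an initial part of Search$(u,1,\omega)$ in $T$.

Let $x$ be the point of $L_{j+1}$ nearest to $u$. If $x\notin V_{j+1}$, it has a discarded ancestor at some level $i\ge j+1$. Since $B_i(u,d(u,x))\subseteq\{x\}$, we obtain from (3), Lemma 2(a) and (2) the contradiction

$$\omega<|B_i(u,2d(u,x))|\le\delta.$$

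So $u$ is attached to $x$, which completes the induction.

Each point is searched for at most once. By (6) with $k=1$, even its full search in $T$ takes expected time $O(\delta\Delta\omega h)$. Drawing the levels and linking the copies takes time $O(nh)$. □

**Proof of Corollary 1.** Let $a=\lfloor\log_\phi(\sqrt5\,h)\rfloor\ge3$. As $\tau\ge\Delta>1$, it suffices to check that $a\ge t$. We have $h<\phi^{a+1}/\sqrt5$, and the integer nearest to the right side is the Fibonacci number $F_{a+1}$. Thus

$$h\le F_{a+1}\le2^{a-2}+2.$$

The last inequality holds because $F_4=3$, $F_5=5$, $F_6=8$, and each later term is at most twice its predecessor. Hence $2^a\ge4(h-2)$. □

This check applies to every $a$ with $h\le F_{a+1}$. It therefore also covers the exponent that appears, before being bounded by a logarithm, inside the proof of [9, Lemma 4].

## 6 Evaluation

The algorithms are unchanged, so we compare only the guarantees. Nothing here is used in Section 5.

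### 6.1 Dependence on the Expansion Rate

Condition (1) multiplies $\tau$ by a power of $\delta$ that grows with $h$. Theorem 1 multiplies $\tau$ by a single factor of $\delta$. For fixed $h$ and $c$, with $\Delta=n^{1/h}\ge2$, the least permitted $\omega$ gives expected query cost

$$O\big(\delta^2kn^{2/h}+\delta^{t+1}kn^{1/h}\big).$$

*Table 1. Order of the expected query cost for fixed $h$ and $c$, with expansion rate at most $\delta$ on every level.*

| $h$ | Bound in [9] | Theorem 1 |
|---|---|---|
| 3 | $\delta^4kn^{2/3}$ | $\delta^2kn^{2/3}+\delta^3kn^{1/3}$ |
| 4 | $\delta^5kn^{1/2}$ | $\delta^2kn^{1/2}+\delta^4kn^{1/4}$ |
| 5 | $\delta^6kn^{2/5}$ | $\delta^2kn^{2/5}+\delta^5kn^{1/5}$ |

### 6.2 The Probability Model

In [9], the expansion rate and the height are treated as constants, although both are determined by the leveling. Our bounds also hold when this dependence is taken literally.

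*Parameters chosen after sampling.* Let $\delta$ be the expansion rate of the leveling actually drawn, and let $\omega$ be any function of the leveling that satisfies the hypothesis of Theorem 1. Event (4) mentions neither parameter, so (5) is unchanged. The cost bound takes the form

$$\mathsf E\Big[\frac{W}{\delta\omega}\Big]\le18\Delta\Big(h+\frac{\Delta}{\Delta-1}\,k\Big).$$

To prove this, take $l$ and $j$ as in (6), and put $p=\Delta^{l-j}$. If $j\ge h-1$, then $|V_l^*|/(\delta\omega)\le|L_l|/\Delta$, whose mean is at most $1/p$.

Otherwise, extend the sorted list of $L_l$ by independent dummy trials with success probability $p$, and let $N(s)$ be the position of the $s$th success. The proof of Theorem 1 gives $|V_l^*|\le2\delta\omega M$, where $M=\sup_{s\ge1}N(s)/s$. The variable $N(s)/s$ has mean $1/p$ and standard deviation at most $1/(p\sqrt s)$. Rounding $s$ up to a power of two gives

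$$\mathsf E[M]\le\frac2p+2\sum_{b\ge0}\mathsf E\left|\frac{N(2^b)}{2^b}-\frac1p\right|\le\frac2p\Big(1+\sum_{b\ge0}2^{-b/2}\Big)<\frac9p.$$

Now sum over $l$, using $1/p\le\Delta\max\{1,k/\Delta^l\}$. The case $k=1$ gives the corresponding bound for construction.

*Conditioning on the height.* The leveling has height exactly $h$ when $L_h=\emptyset$ and $L_{h-1}\ne\emptyset$. The first event has probability $(1-1/n)^n\ge1/4$. Given that event, $L_{h-1}$ is empty with probability

$$\Big(1-\frac{\Delta-1}{n-1}\Big)^n\le e^{1-\Delta}\le\frac1\Delta.$$

The height is therefore $h$ with probability at least $(1-1/\Delta)/4$. This is at least $1/(8h)$, since $1/\Delta\le2^{-1/h}\le1-1/(2h)$. By (5), the conditional probability of failure is at most $8h(h-1)4^{-h}n^{-c}\le n^{-c}$. The expected costs grow by a factor of at most $4\Delta/(\Delta-1)$.

## 7 Conclusion

When every level has bounded expansion and the coverage parameter is large enough, a discarded node shows that the ball around the query is crowded, and the tree edges below it in that ball must then be short. Following these edges upward bounds the probability of missing a neighbor. Following them back down bounds the number of nodes visited. This one argument proves the query and construction theorems of Houle and Nett, under a weaker condition on the coverage parameter.
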